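# Family-Wise Error Control by Bootstrap Support in Hierarchical Clustering with Dependent, Strongly Log-Concave Features

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dendrograms are routinely annotated with bootstrap support, the frequency with which a cluster reappears when the features are resampled. The usual justification assumes independent features and considers one cluster at a time, whereas genes are correlated and every node is inspected. We show that bootstrap support can nevertheless control the family-wise error rate. We assume independent observations from $K$ components, each Gaussian or smooth and strongly log-concave with condition number at most $\Lambda$. The clustering algorithm is arbitrary, provided that it treats the observations symmetrically. Fix $K$ and $\Lambda$, let the number of features exceed a constant, and let the smallest component grow. Then the probability that any spurious cluster of size at least $k$ has support at least $\beta$ tends to zero if $\beta>1-1/e$ and $k>1+2\Lambda$, or if $\beta\ge0.85$ and $k>1+(e-1)\Lambda$. Over this class of algorithms, the level $1-1/e$ cannot be lowered, and the size $1+(e-1)\Lambda$ cannot be lowered by more than one. We also give finite-sample bounds. The proofs rest on a new moment inequality for the resampling of dependent coordinates.

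## 1 INTRODUCTION

Hierarchical clustering returns a tree of clusters whether or not the data contain any subpopulations. A standard way to decide which nodes to believe is the bootstrap of Felsenstein (1985). The features are resampled with replacement, the tree is rebuilt, and each cluster is labeled with the frequency of its reappearance. The `pvclust` package (Suzuki and Shimodaira, 2006) brought this practice to gene expression data. Common cutoffs are 95% and, following Hillis and Bull (1993), 70%.

There are two evident objections. Resampling treats the features as independent, which genes are not. In addition, the same cutoff is applied at every node, although the nodes were selected from exponentially many candidates.

Kimes, Liu, Hayes and Marron (2014) stated the appropriate goal: to control the family-wise error rate (FWER) along the dendrogram, in high dimension, when a true cluster is a Gaussian with correlated features. Their procedure, Significance of Hierarchical Clustering (SHC), extends the SigClust test of Liu et al. (2008). Its error guarantee takes the covariance as known and treats a selected subtree as a Gaussian sample. Their simulations also contain an unexplained finding. In every null setting, ordinary bootstrap support made no false call at the nodes examined.

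Later work has obtained exact tests by conditioning on the clustering. Gao, Bien and Witten (2024) test a selected pair of clusters when the covariance is known. Chen and Gao (2026) allow an unknown covariance when the tested observations outnumber the features. Wu, Bien and Panigrahi (2025) randomize the merges and bound the probability of overestimating the number of spherical Gaussian clusters. Theory for bootstrap support has mostly concerned individual clades, with independent features and a fixed number of leaves (Efron, Halloran and Holmes, 1996; Susko, 2009; Terada and Shimodaira, 2017; Huang et al., 2021). We know of no earlier family-wise guarantee for it under dependent features.

In this paper we give such a guarantee for every symmetric clustering algorithm. The components may be Gaussian or, more generally, smooth and strongly log-concave. Their dependence is measured by a condition number $\Lambda$. For fixed $\Lambda$, large components and sufficiently many features, we find that dependence changes how large a cluster must be before it can be trusted, and leaves the critical support level unchanged. That level is $1-1/e\approx63.2\%$ for every $\Lambda$. At the 95% cutoff, the critical size is $(e-1)\Lambda$, to within one observation. Both values are worst cases over algorithms and distributions. No separation between the components is assumed.

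Section 2 describes the algorithms and reviews related resampling bounds. Section 3 defines the model and the error rate. Section 4 states the results, and Section 5 discusses their limitations. The proofs are in the Appendix.

## 2 CLUSTERING AND BOOTSTRAP SUPPORT

We first specify what is required of the clustering method, and then define support.

### 2.1 Hierarchical Clustering Methods

The data form an $N\times p$ matrix $\mathbb X$, with observations in rows and features in columns. Write $[N]=\{1,\dots,N\}$. A *hierarchy* is a family of nonempty subsets of $[N]$, called clusters, any two of which are nested or disjoint. Distinct clusters of equal size are disjoint, and fewer than $N$ clusters have two or more members.

An *algorithm* is a measurable rule that receives a list of columns, together with their indices, and returns a hierarchy. It may use internal randomness, drawn afresh at each call. It is *symmetric* if permuting the rows permutes its output, in distribution.

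Single, complete, average and Ward's linkage are symmetric when ties are broken at random. This holds with Euclidean, Manhattan or correlation dissimilarity. Any algorithm becomes symmetric if the rows are shuffled before each call. Gene screening and principal components may be part of the algorithm, as long as they are recomputed from the columns it receives.

### 2.2 Bootstrap Support

Draw $p$ column indices independently and uniformly, and let $S\subseteq[p]$ be the set of indices that occur. Let $W$ collect the draws and the internal randomness, and let $\mathcal T^*$ be the resulting hierarchy. The *support* and the *selection probability* of $C\subseteq[N]$ are

$$b(C)=P(C\in\mathcal T^*\mid\mathbb X),\qquad \pi(C)=E\,b(C).$$

Thus $b(C)$ is the raw bootstrap frequency in the limit of many replicates. A given feature is left out with probability $q_p=(1-1/p)^p$, which increases to $1/e$.

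The closest statistical precedent is stability selection (Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013). For half-samples of independent items, it gives $P(b\ge\beta)\le\pi^2/(2\beta-1)$ when $\beta>1/2$. Beinrucker, Dogan and Blanchard (2016) treat smaller subsamples. We borrow from this work the plan of combining symmetry with a bound that is superlinear in $\pi$. Those bounds rely on the independence of disjoint subsamples. In our setting the resamples overlap, and even disjoint sets of features are dependent.

## 3 METHODOLOGY

We now describe the model for a single cluster and the error rate to be controlled.

### 3.1 Model for a Single Cluster

For $\Lambda\ge1$, let $\mathcal P(\Lambda)$ be the set of laws of vectors

$$\big(\varphi_1(Z_1,\xi_1),\dots,\varphi_p(Z_p,\xi_p)\big).$$

Here the $\varphi_j$ are measurable, and the $\xi_j$ are independent standard Gaussians, independent of $Z$. The vector $Z$ has a density $e^{-U}$, where $U$ is twice continuously differentiable and

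$$\Lambda^{-1}\mathbf I\preceq\nabla^2U\preceq\mathbf I. \tag{1}$$

The class includes the following cases.

- Any law with independent features belongs to $\mathcal P(1)$. This covers all null simulations of Kimes et al. (2014).
- $N(\boldsymbol\mu,\boldsymbol\Sigma)$ belongs to $\mathcal P(\Lambda)$ if $\boldsymbol\Psi\preceq\boldsymbol\Sigma\preceq\Lambda\boldsymbol\Psi$ for some positive diagonal $\boldsymbol\Psi$. In the factor model of SHC, one may take $\Lambda$ to be the top eigenvalue divided by the background noise variance.
- Gaussian copulas and Poisson log-normal counts built from such a Gaussian also belong to $\mathcal P(\Lambda)$.

**Model $M(\Lambda)$.** The observations are independent. The set $[N]$ is partitioned into components $G_1,\dots,G_K$, and the observations in each component share a law in $\mathcal P(\Lambda)$.

The partition and the laws are unknown, and the laws of different components need not be related. We write $m=\min_g|G_g|$.

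### 3.2 Multiple Testing

A set $C$ is *spurious* if it is not a union of components. The procedure we study reports every cluster of size at least $k$ whose support is at least $\beta$, with no adjustment for multiplicity. Define

$$\mathrm{FWER}(\beta,k)=P\big(b(C)\ge\beta\text{ for some spurious }C\text{ with }|C|\ge k\big).$$

This counts all subsets, including those absent from the observed dendrogram. Bounding it throughout $M(\Lambda)$ gives error control in the strong sense.

Power is inherited from the algorithm. For $\beta<1$, Markov's inequality gives $P(b(G_g)<\beta)\le\{1-\pi(G_g)\}/(1-\beta)$. A component that the algorithm recovers from a resample with high probability therefore reaches the cutoff with high probability.

## 4 THEORETICAL DEVELOPMENT

We begin with a single node, and then pass to the whole dendrogram. A *resample event* is an indicator $f(\mathbb X,W)$ that, for each value of $W$, depends on $\mathbb X$ only through the columns in $S$. Its support is $b=E(f\mid\mathbb X)$ and its probability is $\pi=Eb$. For $p\ge6$ we have $q_p>1/3$, and we set

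$$\varepsilon_p=\exp\{-p(q_p-1/3)^2\}.$$

**Theorem 1.** *Assume $M(\Lambda)$, and consider any resample event.*

*(i) For $p\ge6$,*

$$\big\|(b-2/3-\varepsilon_p)_+\big\|_{L^{1+1/(2\Lambda)}}\le\pi .$$

*(ii) Suppose that $\beta>1-1/e$ and $\lambda>2\Lambda$, or that $\beta\ge0.85$ and $\lambda>(e-1)\Lambda$. There are constants $c_0$ and $p_0$, depending only on $\beta$ and $\lambda/\Lambda$, such that for $p\ge p_0$,*

$$P(b\ge\beta)\le c_0\,\pi^{1+1/\lambda}.$$

The proof moves the omitted features part of the way along a triangular transport map, which leaves the resample unchanged. Partial triangular maps of this kind were used by Ascolani, Lavenant and Zanella (2024) to prove entropy contraction for the Gibbs sampler under (1). Entropy bounds average over the resample and lose a factor $\beta$ in the exponent, as in (7) below. For large $\Lambda$, that loss takes the exponent below one. We avoid it through a pointwise bound that is affine in the indicators of the omitted features.

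An exponent above one is enough to pay for the number of candidate clusters. This gives the main result.

**Theorem 2.** *Let $\Lambda\ge1$, and suppose that either*

*(a) $\beta>1-1/e$ and $k>1+2\Lambda$, or*

*(b) $\beta\ge0.85$ and $k>1+(e-1)\Lambda$.*

*There are positive constants $c_1,c_2,p_0$, depending only on $(\beta,k,\Lambda)$, such that under $M(\Lambda)$, for every symmetric algorithm and every $p\ge p_0$,*

$$\mathrm{FWER}(\beta,k)\le c_1K^2m^{-c_2}.$$

No relation between $N$ and $p$ is required. With independent features, the theorem covers clusters of four or more observations at 70% support, and of three or more at 95%. The next result shows that both the level in (a) and the size in (b) are needed, the latter to within one.

**Theorem 3.** *(a) If $\beta\le1-1/e$ and $N\ge2k$, some symmetric algorithm has $\mathrm{FWER}(\beta,k)=1$ on data from $N(\mathbf 0,\mathbf I_p)$.*

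*(b) Fix $\Lambda\ge1$ and $\beta<1$, and suppose that $k=2$ or $2\le k<(e-1)\Lambda$. There are dimensions $p_N\to\infty$, single Gaussian laws in $\mathcal P(\Lambda)$ and symmetric algorithms with the following property. With probability tending to one as $N\to\infty$, the observed hierarchy contains a cluster of size $k$ whose support is at least $\beta$.*

For example, take $\Lambda=10$ and the 95% cutoff. Clusters of size 19 or more are protected in the limit, while those of size 17 are not. The algorithm used for $k<(e-1)\Lambda$ is a simple one: it assigns each sample to the gene signature on which it scores highest.

Part (i) of Theorem 1 also yields an explicit bound, in which $\Lambda$ may grow and $N$ does not appear.

**Proposition 1.** *Assume $M(\Lambda)$, a symmetric algorithm, $p\ge6$ and $\delta=\beta-2/3-\varepsilon_p>0$. For each component $G$ and each $k\ge1$,*

$$P\big(b(C)\ge\beta\text{ for some }C\text{ with }|C\cap G|\ge k,\ |G\setminus C|\ge k\big)\le16\,\Lambda\,\delta^{-3/2}\,2^{-(k-1)/(2\Lambda)}.$$

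Finally, if an upper bound on $\Lambda$ is available, smaller resamples protect every node at a prescribed level. Let $D(\beta\|\pi)$ be the Kullback–Leibler divergence between Bernoulli laws.

**Proposition 2.** *Assume $M(\Lambda)$ and a symmetric algorithm, and let $\beta\in(1/2,1)$ and $\alpha\in(0,1)$. If each resample consists of $p'$ draws, where*

$$1\le p'\le\frac{p\,D(\beta\|1/2)}{\Lambda\log(2N/\alpha)},$$

*then $\mathrm{FWER}(\beta,2)\le\alpha$, whatever the number and sizes of the components.*

## 5 DISCUSSION

Bootstrap support counts only exact reappearances of a cluster. Under (1), the omitted features retain enough randomness to disturb any large arbitrary division of a component. Well-conditioned dependence therefore leaves large clusters protected, although it can give small spurious clusters support close to 100%.

The results have several limitations. Pervasive latent factors make $\Lambda$ large, and the critical size may then exceed $N$. Estimating $\Lambda$ before the components are known is a separate problem. The exponent $c_2$ can be small, and we have not optimized the constants. The guarantees concern raw support and do not cover the approximately unbiased values that `pvclust` also reports.

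Two questions remain open. For cutoffs between $1-1/e$ and $0.85$, we locate the critical size only between $(e-1)\Lambda$ and $1+2\Lambda$. Also, Theorem 3 is a worst case over algorithms, so a particular method, such as Ward's linkage on Euclidean distances, may have a smaller critical size.

## APPENDIX: PROOFS

### Proof of Theorem 1

Collect the latent variables $Z$ and $\xi$ of all observations into one vector $x$. Its density, again written $e^{-U}$, satisfies (1). Its coordinates fall into $p$ blocks, and column $j$ of $\mathbb X$ is a function of block $j$.

Call $h$ *regular* if it is continuous, bounded above and away from zero, and $Eh=1$. For $\gamma\in\mathbb R^p$ and $A\subseteq[p]$, write $\gamma(A)=\sum_{j\in A}\gamma_j$.

**Lemma 1.** *Let $q\in(0,1)$, $\lambda=\Lambda(1-q)/q$ and $s=1/(1+\lambda)$. For every regular $h$ there is a measurable map $x\mapsto\gamma_x\in\mathbb R^p$ with the following property. For every $A\subseteq[p]$ and every measurable $F\ge0$ that does not depend on the blocks in $A$,*

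$$EF\ge E\Big[F(x)\,h(x)^s\exp\{\gamma_x(A)-q\gamma_x([p])\}\Big]. \tag{2}$$

*Proof.* Let $T$ be the triangular map of Knothe (1957) from $he^{-U}$ to $e^{-U}$, obtained by matching successive conditional distribution functions. Both densities are positive, continuous and dominated by a multiple of a Gaussian density. Their marginal densities are therefore positive and continuous.

It follows that $T_i$ depends only on $x_1,\dots,x_i$ and is an increasing $C^1$ bijection of $\mathbb R$ in $x_i$. Its derivative $J_i=\partial T_i/\partial x_i$ is the ratio of the two conditional densities. Let $\ell_j$ be the sum of $\log J_i$ over block $j$. Multiplying the ratios gives

$$\log h(x)=U(x)-U(Tx)+\sum_j\ell_j. \tag{3}$$

Put $\Delta=Tx-x$, and let $\Delta_j$ be its projection on block $j$. Set $\eta_j=\mathbf 1\{j\in A\}$, and define

$$\tau=\frac sq=\frac1{q+(1-q)\Lambda}\le1,\qquad T^Ax=x+\tau\sum_j\eta_j\Delta_j .$$

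The map $T^A$ is also triangular, and its $i$th coordinate is an increasing $C^1$ bijection in $x_i$. We may thus change variables one coordinate at a time, starting from the last. Since $F(T^Ax)=F(x)$ and $1-\tau+\tau J_i\ge J_i^\tau$,

$$EF\ge E\Big[F(x)\exp\Big\{U(x)-U(T^Ax)+\tau\sum_j\eta_j\ell_j\Big\}\Big]. \tag{4}$$

Let $z=x+s\Delta$, so that $T^Ax-z=\tau\sum_j(\eta_j-q)\Delta_j$. The two sides of (1) give

$$U(T^Ax)\le U(z)+\tau\sum_j(\eta_j-q)\langle\nabla U(z),\Delta_j\rangle+\frac{\tau^2}2\sum_j(\eta_j-q)^2\|\Delta_j\|^2,$$

$$U(z)\le(1-s)U(x)+sU(Tx)-\frac{s(1-s)}{2\Lambda}\|\Delta\|^2 .$$

Because $\eta_j\in\{0,1\}$, we have $(\eta_j-q)^2=q(1-q)+(1-2q)(\eta_j-q)$. The choice of $s$ gives $\tau^2q(1-q)=s(1-s)/\Lambda$, so the two multiples of $\|\Delta\|^2$ cancel. By (3), the exponent in (4) is at least $s\log h(x)+\sum_j(\eta_j-q)\gamma_{x,j}$, where

$$\gamma_{x,j}=\tau\ell_j-\tau\langle\nabla U(z),\Delta_j\rangle-\tfrac12\tau^2(1-2q)\|\Delta_j\|^2 .$$

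These coefficients do not depend on $A$. ∎

The coefficients may have either sign. The next lemma reduces the problem to nonnegative ones. It is in the spirit of the robust threshold theorems of Lifshitz (2020), but has a direct proof. A *$q$-random set* contains each element of $[p]$ independently with probability $q$.

**Lemma 2.** *Let $0<q<q_1\le q_0<1$. Let $B$ be a $q_0$-random set, and form $A$ by keeping each element of $B$ independently with probability $r=q/q_0$. Suppose that*

$$P\{a(B)\ge q_1a([p])\}\ge1-\theta\quad\text{for all }a\in[0,\infty)^p. \tag{5}$$

*For each $\varepsilon>0$ there is $c>0$, depending only on $(q,q_1,q_0,\varepsilon)$, such that for every $\gamma\in\mathbb R^p$, with probability at least $1-\theta-\varepsilon$,*

$$P\{\gamma(A)\ge q\gamma([p])\mid B\}\ge c .$$

*Proof.* Let $H$ consist of the $J$ indices with largest $|\gamma_j|$, or of all indices if $p\le J$. The integer $J$ is chosen below. Split

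$$\gamma(A)-q\gamma([p])=V_1+V_2$$

into the contributions of $H$ and its complement. These are independent given $B$. Put

$$L=\sum_{j\in H}|\gamma_j|,\qquad\sigma^2=\sum_{j\notin H}\gamma_j^2,\qquad t=\min(q,q_1-q).$$

Apply (5) with $a_j=(\gamma_j)_+\mathbf 1\{j\in H\}$. On the event in (5), we have $V_1\ge tL$ whenever $A\cap H=\{j\in B\cap H:\gamma_j>0\}$. Given $B$, this choice has probability at least $\min(r,1-r)^J$. It remains to bound $P(V_2\ge-tL\mid B)$ from below, outside an event of probability $\varepsilon$. We may assume $\sigma>0$.

Suppose first that $\sigma\le tL\sqrt\varepsilon$. The variable $V_2$ is centered with variance at most $\sigma^2/4$, so $P(V_2<-tL)\le\varepsilon/4$. By Markov's inequality, $P(V_2\ge-tL\mid B)\ge1/2$ outside an event of probability $\varepsilon/2$.

Suppose instead that $\sigma>tL\sqrt\varepsilon$. Then

$$\max_{j\notin H}|\gamma_j|\le L/J\le\sigma/(tJ\sqrt\varepsilon).$$

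Given $B$, the mean and variance of $V_2$ are

$$r\sum_{j\notin H}\gamma_j(\mathbf 1\{j\in B\}-q_0)\qquad\text{and}\qquad r(1-r)\sum_{j\in B\setminus H}\gamma_j^2 .$$

By Chebyshev's inequality, the mean is at least $-\sigma/\sqrt\varepsilon$ outside an event of probability $\varepsilon/4$. Likewise, for large $J$, the variance is at least $r(1-r)q_0\sigma^2/2$ outside an event of probability $\varepsilon/2$. When both bounds hold, the Berry–Esseen theorem gives

$$P(V_2\ge0\mid B)\ge\Phi\Big(-\sqrt{2/\{\varepsilon q_0r(1-r)\}}\Big)-O(1/J).$$

Here $\Phi$ is the standard Gaussian distribution function, and the implied constant depends only on $(q,q_1,q_0,\varepsilon)$. A sufficiently large $J$ completes the proof. ∎

*Coupling.* Let $q_0<q_p$, and draw $V\sim\mathrm{Bin}(p,q_0)$ independently of $W$. Let $B$ be a uniform $V$-subset of $S^c$ if $V\le|S^c|$, and of $[p]$ otherwise. The law of $B$ is permutation invariant and $|B|=V$, so $B$ is a $q_0$-random set. The difference $V-|S^c|$ is a function of $2p$ independent variables, each of which changes it by at most one. The bounded differences inequality gives

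$$P(B\not\subseteq S^c)\le\exp\{-p(q_p-q_0)^2\}.$$

*Duality.* Let $A\subseteq B$ be a random set, generated independently of the data. Apply (2) to $F=f(\cdot,W)$ on the event $B\subseteq S^c$, and average over $(W,B,A)$. This gives

$$\pi\ge E\Big[h(x)^s\,P\big\{f=1,\ B\subseteq S^c,\ \gamma_x(A)\ge q\gamma_x([p])\ \big|\ x\big\}\Big]. \tag{6}$$

Suppose that the conditional probability in (6) is at least $g(x)\ge0$, where $g$ does not depend on $h$. Regular densities are dense in $L^1$ among all densities, and $|u^s-v^s|\le|u-v|^s$. Hence $\pi\ge E[h^sg]$ for every density $h$. If $g$ is not almost surely zero, take $h$ proportional to $g^{1/(1-s)}$. In either case,

$$\|g\|_{L^{1+1/\lambda}}\le\pi .$$

*Part (i).* Take $q=q_0=1/3$ and $A=B$, so that $\lambda=2\Lambda$. Color the elements of $[p]$ independently and uniformly with three colors. Each color class is a $1/3$-random set, and at least one class has weight at least $\gamma([p])/3$. Hence $P\{\gamma(A)\ge\gamma([p])/3\}\ge1/3$ for every real $\gamma$. We may therefore take $g=(b-2/3-\varepsilon_p)_+$.

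*Part (ii).* Put $q=\Lambda/(\Lambda+\lambda)$. In each case we verify (5) with some $\theta<\beta$.

In the first case, $q<1/3$. Take $q_1=1/3$, and choose $q_0\in(1/3,1/e)$ with $1-q_0<\beta$. The event in (5) is increasing in $B$. By the coloring argument, it has probability at least $1/3$ for a $1/3$-random set. For a nonempty increasing event with probability $\psi(u)$ under a $u$-random set, the ratio $\log\psi(u)/\log u$ is nonincreasing in $u$ (Grimmett, 1999, Theorem 2.38). Thus $\psi(q_0)\ge q_0$, and (5) holds with $\theta=1-q_0$.

In the second case, $q<1/e$. Take $q_1=q_0\in(\max(q,1/3),1/e)$. Since $q_0(1-q_0)>1/6$, a Bernoulli$(q_0)$ variable has negative fourth cumulant. The centered variable $Y=a(B)-q_0a([p])$ therefore satisfies $EY^4\le3(EY^2)^2$. For every nondegenerate centered $Y$ with a finite fourth moment,

$$P(Y\ge0)\ge(2\sqrt3-3)\,(EY^2)^2/EY^4$$

(He et al., 2008). So (5) holds with $\theta=2-2/\sqrt3<0.85$.

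In both cases, put $\varepsilon=(\beta-\theta)/3$ and form $A$ as in Lemma 2. For large $p$ we have $P(B\not\subseteq S^c)\le\varepsilon$. Given $B$, the set $A$ is independent of $W$, so we may take $g=c\,(b-\theta-2\varepsilon)_+$. Markov's inequality then gives

$$P(b\ge\beta)\le\{\pi/(c\varepsilon)\}^{1+1/\lambda}.\qquad∎$$

### Proof of Theorem 2

Choose $\lambda<k-1$ to which Theorem 1(ii) applies, and set $c_2=\min(1,k-1-\lambda)/(2\lambda)$. By enlarging $c_1$, we may assume $m\ge2k$. Implied constants depend only on $(\beta,k,\Lambda)$. Every spurious $C$ with $|C|\ge k$ falls into one of three cases.

*Case 1: $k\le|C\cap G|<|G|$ for some component $G$.* Let $n=|G|$. For a $j$-subset $I$ of $G$, consider the resample event that some cluster meets $G$ in exactly $I$. Its support is at least $b(C)$ whenever $C\cap G=I$.

The nonempty intersections of clusters with $G$ form a hierarchy, so at most $\lfloor n/j\rfloor$ of them have size $j$. By symmetry, the event has probability at most $\lfloor n/j\rfloor/\binom nj$. Summing Theorem 1(ii) over $I$ bounds the probability of an error in this case by $c_0\sum_{j=k}^{n-1}u_j$, where

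$$u_j=\lfloor n/j\rfloor^{1+1/\lambda}\binom nj^{-1/\lambda}.$$

Since $\binom nj\ge(n/j)^j$,

$$u_j\le(n/j)^{-(j-1-\lambda)/\lambda}\quad(j\le n/2),\qquad u_{n-j}\le(n/j)^{-j/\lambda}\quad(j<n/2).$$

Use $n/j\ge\sqrt n$ for $j\le\sqrt n$, and $n/j\ge2$ for the remaining terms. The resulting geometric series sum to $O(n^{-c_2})$.

*Case 2: $C$ contains a component $G'$, and $0<|C\cap G|<|G|$ for another component $G$.* Repeat the argument using only clusters that contain $G'$. These form a chain, so they have at most one intersection with $G$ of each size. The contribution of the pair $(G,G')$ is at most

$$c_0\sum_{j=1}^{n-1}\binom nj^{-1/\lambda}=O(n^{-c_2}).$$

*Case 3: $|C\cap G_g|<k$ for every $g$.* Assign $C$ to a smallest component $G$ that it meets, and let $n=|G|$. Under permutations within components, the orbit of $C$ has size

$$\prod_g\binom{|G_g|}{|C\cap G_g|}\ge(n/k)^{|C|}\ge(n/k)^k .$$

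Members of the orbit that lie in one hierarchy are disjoint and all meet $G$, so there are at most $n$ of them. Hence $\pi(C)\le k^kn^{1-k}$.

Each observation lies in at most $Kk$ clusters of size at most $Kk$. The sum of $\pi(C)$ over the sets assigned to $G$ is therefore at most $nKk$. Their contribution is at most

$$c_0\,nKk\,(k^kn^{1-k})^{1/\lambda}=O(Kn^{-c_2}).$$

Summing over components, and over pairs of components in Case 2, proves the theorem. ∎

### Proof of Theorem 3

*Part (a).* If the first feature is drawn, let the algorithm return as a cluster the $\lfloor N/2\rfloor$ observations on which that feature is smallest. Otherwise, let it return only $[N]$. The selected set is spurious, and its support is $1-q_p>1-1/e$.

*Part (b), for $k<(e-1)\Lambda$.* Fix $v$ and $a$ with

$$\frac1{(e-1)\Lambda}<v<a<\frac1k .$$

Take $d=\lceil N\log N\rceil$ independent groups of $M$ features, called signatures. Each signature is centered Gaussian with covariance $\mathbf I_M+(\Lambda-1)\mathbf 1\mathbf 1^T/M$. The eigenvalues are $1$ and $\Lambda$, so the law belongs to $\mathcal P(\Lambda)$.

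The algorithm scores each observation on each signature by averaging the distinct drawn features of that signature. It ignores signatures with no drawn feature. Observations with the same highest-scoring signature form a cluster.

Multiply all scores by $\sqrt{M/\Lambda}$. The full-data scores $Y_{iz}$ are then independent standard Gaussians. If $M_z\ge1$ distinct features of signature $z$ are drawn, the resampled score is

$$Y^*_{iz}=Y_{iz}+\sigma_z\zeta_{iz},\qquad\sigma_z^2=(M/M_z-1)/\Lambda .$$

Given $S$, the $\zeta_{iz}$ are independent standard Gaussians, independent of $Y$. This holds because the difference of the two averages is a contrast orthogonal to $\mathbf 1$.

As $M\to\infty$, $M_z/M\to1-1/e$ in probability, and so $\sigma_z^2\to1/\{(e-1)\Lambda\}$. Choose $M=M(N)$ so that, with probability at least $1-1/N$, every signature is drawn and $\max_z\sigma_z^2\le v$.

Let $u=\sqrt{2(1+a)\log d}$ and $C_z=\{i:Y_{iz}>u\}$. Then $P(Y_{iz}>u)=N^{-1-a+o(1)}$. The number of signatures with $|C_z|=k$ is binomial, with mean

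$$\mu=N^{1-ka+o(1)}\to\infty .$$

Condition on $C_1=C$, where $|C|=k$. For $i\in C$ we have $Y^*_{i1}\ge u-O_P(1)$, while $\max_{z\ne1}Y^*_{iz}\le\sqrt{2(1+v)\log d}$ with probability tending to one. So all members of $C$ choose signature 1 with probability tending to one.

Any other observation chooses signature 1 with unconditional probability $1/d$. The conditioning affects it only through the event $Y_{i1}\le u$, so its conditional probability is at most $2/d$. Since $N/d\to0$, it follows that

$$P(C\in\mathcal T^*\mid C_1=C)\to1 .$$

By Markov's inequality, $b(C)\ge\beta$ with conditional probability tending to one. The same argument with $\sigma_z=0$ places $C$ in the observed hierarchy.

Thus the expected number of signatures with $|C_z|=k$ for which either conclusion fails is $o(\mu)$. With probability tending to one, there are more than $\mu/2$ signatures with $|C_z|=k$ and fewer than $\mu/2$ such failures. This proves the claim.

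*Part (b), for $k=2$.* Take $N(\mathbf 0,\mathbf I_p)$ with $p=N$. Fix $w$ so large that

$$P\{\mathrm{Bin}(w,1-1/e)\ge0.6w\}>\beta .$$

Divide the range of each of the first $w$ features into $M=\lceil N^{1.8/w}\rceil$ equiprobable bins. Let observations form a cluster when their bins agree on all of these features that were drawn.

The number of pairs agreeing on all $w$ features has mean $\binom N2M^{-w}\to\infty$. It is concentrated, because its summands are pairwise independent. Given one such pair, the probability that a third observation agrees with it on at least $0.6w$ features is at most $N2^wM^{-0.6w}\to0$.

Counting failures as before, with probability tending to one some pair has no such third observation. That pair is a cluster whenever at least $0.6w$ of the $w$ features are drawn. For large $p$, this has probability greater than $\beta$. ∎

### Proof of Proposition 1

Put $\lambda=2\Lambda$ and $n=|G|$. If $k<1+\lambda$, the stated bound exceeds one, so assume $k\ge1+\lambda$. Theorem 1(i) gives $P(b\ge\beta)\le\delta^{-3/2}\pi^{1+1/\lambda}$ for every resample event. As in Case 1 above, the probability in question is at most

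$$\delta^{-3/2}\sum_{j=k}^{n-k}u_j\le2\delta^{-3/2}\sum_{j\ge k}2^{-(j-1-\lambda)/\lambda}\le8\lambda\,\delta^{-3/2}\,2^{-(k-1)/\lambda}.$$

The last step uses $1-2^{-1/\lambda}\ge1/(2\lambda)$. ∎

### Proof of Proposition 2

Apply Lemma 1 with $q=(1-1/p)^{p'}$ and $A=S^c$. Since $1-q\le p'/p$,

$$\kappa:=\frac1{1-s}=1+\frac q{(1-q)\Lambda}\ge\frac p{p'\Lambda}\ge\frac{\log(2N/\alpha)}{D(\beta\|1/2)} .$$

For a resample event with $0<\pi<\beta$, take

$$F=\frac\beta\pi f+\frac{1-\beta}{1-\pi}(1-f),$$

which has mean one. For fixed $x$, the quantity $\gamma_x(A)-q\gamma_x([p])$ has mean zero over $W$. Averaging (2) and applying Jensen's inequality gives

$$1\ge E\big[h^s\exp\{E(\log F\mid x)\}\big].$$

On $\{b\ge\beta\}$ we have $E(\log F\mid x)\ge D(\beta\|\pi)$. Letting $h$ approach the normalized indicator of this event yields

$$P(b\ge\beta)\le e^{-\kappa D(\beta\|\pi)}. \tag{7}$$

Now let $C$ be spurious with $|C|\ge2$. Exchange a member and a nonmember from a component that $C$ splits. The new set has the same selection probability and cannot lie in a hierarchy with $C$. Hence $\pi(C)\le1/2$.

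By convexity, $D(\beta\|1/2)\le(2\beta-1)\log2$, so $\kappa(2\beta-1)\ge1$. Differentiation then shows that $\pi^{-1}e^{-\kappa D(\beta\|\pi)}$ is nondecreasing on $(0,1/2]$. Sets with $\pi(C)=0$ have zero support almost surely. Summing (7) over the others gives

$$\mathrm{FWER}(\beta,2)\le2e^{-\kappa D(\beta\|1/2)}\sum_{|C|\ge2}\pi(C)\le2Ne^{-\kappa D(\beta\|1/2)}\le\alpha .\qquad∎$$

## References

Ascolani, F., Lavenant, H., and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

Beinrucker, A., Dogan, Ü., and Blanchard, G. (2016). Extensions of stability selection using subsamples of observations and covariates. *Statistics and Computing*, 26.

Chen, Y. T. and Gao, L. L. (2026). Selective inference for clustering under unknown covariance. arXiv:2610.17458.

Efron, B., Halloran, E., and Holmes, S. (1996). Bootstrap confidence levels for phylogenetic trees. *Proceedings of the National Academy of Sciences*, 93.

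Felsenstein, J. (1985). Confidence limits on phylogenies: an approach using the bootstrap. *Evolution*, 39.

Gao, L. L., Bien, J., and Witten, D. (2024). Selective inference for hierarchical clustering. *Journal of the American Statistical Association*, 119.

Grimmett, G. (1999). *Percolation*, 2nd edition. Springer.

He, S., Luo, Z.-Q., Nie, J., and Zhang, S. (2008). Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization. *SIAM Journal on Optimization*, 19.

Hillis, D. M. and Bull, J. J. (1993). An empirical test of bootstrapping as a method for assessing confidence in phylogenetic analysis. *Systematic Biology*, 42.

Huang, J., Liu, Y., Zhu, T., and Yang, Z. (2021). The asymptotic behavior of bootstrap support values in molecular phylogenetics. *Systematic Biology*, 70.

Kimes, P. K., Liu, Y., Hayes, D. N., and Marron, J. S. (2014). Statistical significance for hierarchical clustering. arXiv:1411.5259.

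Knothe, H. (1957). Contributions to the theory of convex bodies. *Michigan Mathematical Journal*, 4.

Lifshitz, N. (2020). Hypergraph removal lemmas via robust sharp threshold theorems. *Discrete Analysis*.

Liu, Y., Hayes, D. N., Nobel, A., and Marron, J. S. (2008). Statistical significance of clustering for high-dimension, low-sample size data. *Journal of the American Statistical Association*, 103.

Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *Journal of the Royal Statistical Society, Series B*, 72.

Shah, R. D. and Samworth, R. J. (2013). Variable selection with error control: another look at stability selection. *Journal of the Royal Statistical Society, Series B*, 75.

Susko, E. (2009). Bootstrap support is not first-order correct. *Systematic Biology*, 58.

Suzuki, R. and Shimodaira, H. (2006). Pvclust: an R package for assessing the uncertainty in hierarchical clustering. *Bioinformatics*, 22.

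Terada, Y. and Shimodaira, H. (2017). Selective inference for the problem of regions via multiscale bootstrap. arXiv:1711.00949.

Wu, D., Bien, J., and Panigrahi, S. (2025). Hierarchical clustering with confidence. arXiv:2512.06522.
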